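# HOW FAR BLOCK-DIAGONAL SEMIDEFINITE BOUNDS CAN EXCEED THE FRACTIONAL CHROMATIC NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator $\Psi$ of Gvozdenović and Laurent turns upper bounds for the stability number into lower bounds for the chromatic number, and these may exceed the fractional chromatic number $\chi^*$. We bound the excess for their parameter $\ell$ and for the block-diagonal hierarchy $\ell^{(s)}$, which extends $\ell$ and refines $s$ rounds of the Lovász–Schrijver procedure. The bound $\Psi_\ell(G)$ always equals $\lceil\psi(G)\rceil$ or $\lceil\psi(G)\rceil+1$, where $\psi\le\chi^*$ is its cheaper fractional counterpart. Both values occur. With nonnegativity constraints, the bound is at most $\lceil(3\chi^*+1)/2\rceil$ and can exceed $1.28\chi^*$ for arbitrarily large $\chi^*$. Our main result is that $\Psi_{\ell^{(s)}}(G)\le(2+\delta)\chi^*(G)+O(s\log^2(2s)/\delta^2)$ for all graphs, $s\ge1$ and $0<\delta\le1$. No constant smaller than 2 works for all fixed $s$. As an application, for every $C$ there are arbitrarily large graphs on which Lasserre's hierarchy finds the chromatic number at an order depending only on $C$, while the block-diagonal hierarchy misses it by a factor $C$ up to order $\Omega_C(|V(G)|)$.

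**Key words.** chromatic number, fractional chromatic number, semidefinite programming, lift-and-project, random partition

**AMS subject classifications.** 05C15, 90C22, 90C27

## 1. Introduction

A graph $G$ on $n$ nodes is $t$-colorable exactly when the Cartesian product $G_t:=K_t\square G$ has a stable set of size $n$. Starting from this fact, Gvozdenović and Laurent [5, 6] associate with an upper bound $\beta$ for the stability number the lower bound
$$\Psi_\beta(G):=\min\{t\in\mathbb N\mid\beta(G_t)=n\}$$
for $\chi(G)$. Unlike the theta number and its usual strengthenings, $\Psi_\beta(G)$ can be larger than the fractional chromatic number $\chi^*(G)$.

Lasserre's bounds $las^{(r)}$ [12] are expensive already for $r=2$. The computations in [5] therefore use a parameter $\ell$ which conditions on one variable at a time, and its version $\ell_{\ge0}$ with nonnegativity constraints. These have cheaper counterparts $\psi\le\psi_{\ge0}\le\chi^*$, defined on $G$ itself. On most of the Hamming graphs tested in [5, §4.4] one has $\Psi_\ell=\lceil\psi\rceil$, and the authors raise the possibility that this is peculiar to that class. Experiments on Kneser graphs appear in [7]. Conditioning on $s$ variables gives the block-diagonal hierarchy of Gvozdenović, Laurent and Vallentin [8], denoted here by $\ell^{(s)}$. It is at least as strong as the semidefinite hierarchy of Lovász and Schrijver [14].

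We ask how much the operator $\Psi$ can gain over $\chi^*$ with these parameters. For $\ell$, the behavior observed in [5] turns out to be universal:
$$\lceil\psi(G)\rceil\le\Psi_\ell(G)\le\lceil\psi(G)\rceil+1 .$$
For $\ell_{\ge0}$ the gain can be a constant factor. As $\chi^*\to\infty$, the largest such factor lies between $(1+\sqrt{17})/4$ and $3/2$. One might expect the factor to grow without bound along the hierarchy, since $\chi/\chi^*$ is unbounded. Our main result shows that it stops at 2:
$$\Psi_{\ell^{(s)}}(G)\le(2+o(1))\,\chi^*(G)\qquad\text{whenever } s\log^2(2s)=o(\chi^*(G)).$$
The constant 2 is best possible, and so is the range of $s$ up to the logarithmic factor. Lasserre's hierarchy has no such barrier, and this separates its constant orders from linear orders of the two other hierarchies.

Earlier limitations are of a different kind. Tulsiani [17] proved Lasserre gaps for the chromatic number of specially constructed graphs, whereas our upper bounds hold for every graph. Closest in spirit is the work of Kothari and Manohar [11], who convert Lasserre solutions for stable sets into solutions for coloring. They treat that stronger hierarchy, but they need an eigenvalue hypothesis, lose a factor at least logarithmic in $n$, and allow a node to receive several colors, which the definition of $\Psi$ does not. For unique games, separations between constant Lasserre orders and slowly growing orders of weaker semidefinite hierarchies follow from [9, 15] and [1].

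Two of our ingredients are known. Giving distinct random colors to the blocks of a partition extends the standard Sherali–Adams solution for the pigeonhole principle (see [4]). Assigning each node to the first random set containing it is the correlated sampling of Broder [2] and of Kleinberg and Tardos [10]. Random partitions also underlie the gaps in [3]. The work here lies in perturbing the partition so that positive semidefiniteness survives conditioning on events of arbitrarily small probability.

**Contents of the paper.** Section 2 defines the bounds and builds feasible solutions from partitions. Section 3 treats $\Psi_\ell$ and $\Psi_{\ell_{\ge0}}$. Section 4 proves the main result. Section 5 shows that it is sharp and makes the comparison with Lasserre's hierarchy.

**Notation.** The graph $G=(V,E)$ has $n$ nodes and at least one edge. For $f\in\mathbb R^V$ and $S\subseteq V$ we set $f(S):=\sum_{v\in S}f_v$. We view an optimal fractional coloring as a measure $\nu$ on the stable sets, of total mass $\chi^*(G)$, with $\nu\{S\mid v\in S\}=1$ for all $v$. Subscripts such as $p_{huv}$ refer to the set $\{h,u,v\}$, so repetitions are allowed. The Kneser graph $K(m,j)$, $m\ge2j$, has the $j$-subsets of $\{1,\dots,m\}$ as nodes, disjoint subsets being adjacent. It satisfies $\chi^*=m/j$ (see [16]) and $\chi=m-2j+2$ [13].

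## 2. Semidefinite Bounds and Partitions

### 2.1. The block-diagonal hierarchy

Given a graph $H$, consider polynomials in variables $x_u$ ($u\in V(H)$), reduced by $x_u^2=x_u$. A monomial is *nonstable* if its variables contain an edge. An *$s$-conjunction* is a product of at most $s$ factors of the form $x_u$ or $1-x_u$.

**Definition 2.1.** *A linear functional $L$ on the polynomials of degree at most $s+2$ has* order $s$ *if it vanishes on nonstable monomials and*
$$L(qg^2)\ge0\quad\text{for every $s$-conjunction $q$ and every affine $g$.}\tag{2.1}$$
*The parameter $\ell^{(s)}(H)$ is the maximum of $\sum_uL(x_u)$ over all such $L$ with $L(1)=1$.*

Up to a shift of the index, this is the hierarchy of [8]. It is nonincreasing in $s$, with $\ell^{(0)}=\vartheta$ and $\ell^{(1)}=\ell$. If $L$ has order $s\ge 1$, then $L(x_u\,\cdot)$ and $L((1-x_u)\,\cdot)$ have order $s-1$. By induction, $\ell^{(s)}$ is therefore at least as strong as $s$ rounds of the operator $N_+$ of [14] applied to the theta body.

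The parameter $\psi(G)$ is the minimum of $L(1)$ over the functionals of order 1 for $G$ with $L(x_v)=1$ for all $v$. Requiring $L$ to be nonnegative on monomials turns $\ell,\psi$ into $\ell_{\ge0},\psi_{\ge0}$. Note that $\ell^{(2)}\le\ell_{\ge0}\le\ell$. For $las^{(r)}$, the functional is defined up to degree $2r$ and (2.1) is replaced by $L(g^2)\ge0$ for $\deg g\le r$. As $qg^2=(qg)^2$, such a functional restricts to one of order $r-1$.

We write $y_{cv}$ ($1\le c\le t$, $v\in V$) for the variables of $G_t$. A *$t$-solution of order $s$* is a functional of order $s$ for $G_t$ with $L(1)=1$ and $\sum_{c,v}L(y_{cv})=n$. Thus $\Psi_{\ell^{(s)}}(G)$ is the least $t$ for which one exists.

**Lemma 2.2.** *Let $L$ be a $t$-solution of order $s$, and set $p_I:=\sum_cL(\prod_{v\in I}y_{cv})$ for $1\le|I|\le s+2$.*

(a) *Let $w=1-\sum_{cv\in K}y_{cv}$, where $K$ is a clique of $G_t$. Then $L(w)\ge0$. If $L(w)=0$, then $L(wg)=0$ whenever $\deg g\le s+1$. This is the case for $w=1-\sum_cy_{cv}$.*

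(b) $\sum_{u,v\in V}p_{uv}\ge n^2/t$.

(c) *If $W\subseteq V$ and $|W|\le s$, then on the variables $y_{cv}$ ($v\in W$) the functional $L$ is the expectation under a distribution on proper $t$-colorings of $G[W]$.*

*Proof.* (a) The polynomial $w^2-w$ is a combination of nonstable monomials, so $L(w)=L(w^2)\ge0$. Suppose $L(w)=0$. The conjunctions on a given set of variables sum to 1, so (2.1) gives $L(qw^2)=0$ for every $s$-conjunction $q$. By Cauchy–Schwarz, $L(qwg)=0$ for affine $g$, which proves the second claim. The last claim holds because the $n$ nonnegative numbers $L(1-\sum_cy_{cv})$ sum to zero.

(b) Put $g_c:=\sum_vy_{cv}$. Then $\sum_{u,v}p_{uv}=\sum_cL(g_c^2)\ge\sum_cL(g_c)^2\ge n^2/t$.

(c) The numbers $L(\prod_{v\in W}y_{c(v)v})$ are nonnegative by (2.1) and vanish for improper colorings. By (a) they have the required marginals. □

### 2.2. From partitions to feasible solutions

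A *partition system of order $s$* assigns to each $W\subseteq V$ with $|W|\le s+2$ a signed measure of mass 1 on the partitions of $W$ into stable sets, consistently under restriction. We write $u\sim v$ when $u$ and $v$ share a block.

Let $|T|\le s$ and let $\sigma=\{T_1,\dots,T_b\}$ be a partition of $T$. Denote by $\mathbb E_\sigma$ the unnormalized integral over the partitions which induce $\sigma$ on $T$. For $1\le i\le b$, let $\xi_v^i$ indicate that $v$ lies in the block containing $T_i$. Set $\xi^0_v:=1-\sum_{i\ge1}\xi^i_v$.

**Lemma 2.3.** *Let $s\ge1$ and $t\ge s+2$. Suppose that, whenever $1\le|T|\le s$ and $\sigma$ is a partition of $T$ with $b$ blocks,*
$$\big(\mathbb E_\sigma[\xi_u^i\xi_v^j]\big)_{(u,i),(v,j)}\succeq0,\tag{2.2}$$
$$\big((t-b)\,\mathbb E_\sigma[\xi_u^0\mathbf 1_{u\sim v}]-\mathbb E_\sigma[\xi_u^0\xi_v^0]\big)_{u,v}\succeq0.\tag{2.3}$$
*Then there is a $t$-solution of order $s$. It is nonnegative on monomials if the measures of the system are nonnegative.*

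*Proof.* On each $W$, give the blocks distinct colors, chosen uniformly at random. This produces consistent signed measures on proper colorings. They define a functional $L$ which vanishes on nonstable monomials and has $L(1)=1$ and objective value $n$. Only (2.1) needs proof.

As a function of the coloring, an $s$-conjunction is a sum of indicators of colorings of some $T$ with $1\le|T|\le s$. So let $q$ be such an indicator, say the one giving color $i$ to $T_i$ for $i\le b$. Using $\sum_cy_{cv}=1$, write $g=\sum_{c,v}g_{cv}y_{cv}$. Put $d:=t-b\ge2$, and for $c>b$ decompose $g_{cv}=g_{0v}+f_{cv}$ with $\sum_{c>b}f_{cv}=0$. The contribution of $v$ to $g$ is then
$$\sum_{i=0}^bg_{iv}\xi_v^i+\zeta_v,\qquad \zeta_v:=\sum_{c>b}f_{cv}y_{cv}.$$
Fix a partition of $T\cup\{u,v\}$ inducing $\sigma$, and average over its colorings with $q=1$. The mean of $\zeta_v$ is zero, and the mean of $\zeta_u\zeta_v$ is
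$$\frac{d\,\xi_u^0\mathbf 1_{u\sim v}-\xi_u^0\xi_v^0}{d(d-1)}\sum_{c>b}f_{cu}f_{cv}.$$
Hence $L(qg^2)$ is a positive combination of the form (2.2) at the vector $(g_{iv})$ and the form (2.3) at the vectors $(f_{cv})_v$. □

## 3. The Bounds $\Psi_\ell(G)$ and $\Psi_{\ell_{\ge0}}(G)$

### 3.1. Upper bounds

**Theorem 3.1.** *For every graph $G$:*

(a) $\lceil\psi(G)\rceil\le\Psi_\ell(G)\le\lceil\psi(G)\rceil+1$,

(b) $\Psi_{\ell_{\ge0}}(G)\le\lceil(3\chi^*(G)+1)/2\rceil$.

*Proof.* The left inequality in (a) is [5, Proposition 3.7]. For both upper bounds, start from a functional feasible for $\psi(G)$, with moments $x_I$ and value $k=x_\emptyset\ge2$. Choose $0<\lambda<1$ and $\kappa$ with $\lambda^2\le\kappa\le\lambda$. For distinct $u,v,w$ put
$$p_v:=1,\qquad p_{uv}:=\lambda x_{uv},\qquad p_{uvw}:=\kappa x_{uvw}.$$
Give the partitions $uv$ and $u|v$ the weights $p_{uv}$ and $1-p_{uv}$. Give the partitions $uvw$, $uv|w$ and $u|v|w$ the weights
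$$p_{uvw},\qquad p_{uv}-p_{uvw},\qquad 1-p_{uv}-p_{uw}-p_{vw}+2p_{uvw}.\tag{3.1}$$
This is a partition system of order 1.

We check the conditions of Lemma 2.3 for $T=\{h\}$. For $f\in\mathbb R^V$ with $f_h=0$, set
$$F:=f(V),\quad\mu:=\sum_vx_{hv}f_v,\quad A:=\sum_{u,v}x_{uv}f_uf_v,\quad B:=\sum_{u,v}x_{huv}f_uf_v,$$
as well as $d_0:=\sum_vf_v^2$ and $d_1:=\sum_vx_{hv}f_v^2$. Applying (2.1) with the two conjunctions on the variable of $h$, and using Cauchy–Schwarz, we get
$$B\ge\mu^2,\qquad(k-1)(A-B)\ge(F-\mu)^2,\qquad0\le d_1\le d_0.\tag{3.2}$$
Since $\xi_v^0=\xi^1_h-\xi^1_v$, condition (2.2) says that $(p_{huv})_{u,v}\succeq0$. Taking the Schur complement of $p_h=1$, this reads $\kappa B+(\lambda-\kappa)d_1\ge\lambda^2\mu^2$, which follows from (3.2). In (2.3) the row of $h$ is zero, and the value of the form at $f$ is
$$(t-1)\lambda(A-B)+\big((t-1)\lambda-t\kappa\big)B-F^2+2\lambda F\mu+\big[(t-1)(1-\lambda)d_0-t(\lambda-\kappa)d_1\big].\tag{3.3}$$

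(a) Take $k=\psi(G)$, $t=\lceil k\rceil+1$, $\lambda=1-1/t$ and $\kappa=\lambda^2$. The second term of (3.3) vanishes and the bracket equals $\lambda(d_0-d_1)\ge0$. As $k-1\le t-2$, the expression (3.3) is at least
$$\frac{(t-1)^2}{t(t-2)}(F-\mu)^2-F^2+\frac{2(t-1)}tF\mu=\frac{(F-(t-1)\mu)^2}{t(t-2)}\ge0 .$$

(b) Take $x_I=\nu\{S\mid I\subseteq S\}$, so that $k=\chi^*(G)$. Let $t=\lceil(3k+1)/2\rceil\ge4$, $\lambda=2/3$ and $\kappa=1/2$. The first two weights in (3.1) are nonnegative. The third is one third of the $\nu$-mass of the sets containing exactly one of $u,v,w$, so it is nonnegative too. The bracket in (3.3) is nonnegative, the second term is $(t-4)B/6$, and $k-1\le2(t-2)/3$. With $D:=F-\mu$, the expression (3.3) is therefore at least
$$\frac{t-1}{t-2}D^2+\frac{t-4}6\mu^2-F^2+\frac43F\mu=\frac{D^2}{t-2}-\frac23D\mu+\frac{t-2}6\mu^2 .$$
This is nonnegative because $1/6\ge1/9$. □

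Thus, once $\lceil\psi(G)\rceil$ is known, one semidefinite program determines $\Psi_\ell(G)$, and solving it gains at most one color.

### 3.2. The Kneser graphs $K(m,2)$

The lower value in Theorem 3.1 (a) is attained by every bipartite graph. The next result shows that the upper value is also attained, and that no additive bound holds for $\ell_{\ge0}$. Recall that $\psi\le\psi_{\ge0}\le\chi^*=m/2$ for $K(m,2)$.

**Proposition 3.2.** *Let $G=K(m,2)$.*

(a) *If $m=2k\ge6$, then $\psi(G)=k$ and $\Psi_\ell(G)=k+1$.*

(b) *As $m\to\infty$, $\Psi_{\ell_{\ge0}}(G)\ge\big(\tfrac{1+\sqrt{17}}4-o(1)\big)\chi^*(G)$.*

*Proof.* Let $L$ be a $t$-solution of order 1. By averaging we may assume that it is invariant under $\mathrm{Sym}(m)$. With $p_I$ as in Lemma 2.2, put
$$a:=p_{\{12,13\}},\qquad a_\triangle:=p_{\{12,13,23\}},\qquad a_\star:=p_{\{12,13,14\}}.$$

(a) A perfect matching $P$ of $\{1,\dots,m\}$ is a $k$-clique of $G$. Hence $\psi(G)=k$, and it suffices to rule out $t=k$. In that case the numbers $L(1-\sum_{e\in P}y_{ce})$ sum to zero over $c$. By Lemma 2.2 (a), $\sum_{e\in P}p_{I\cup\{e\}}=p_I$ for $1\le|I|\le2$. We use this three times:

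- $I=\{12\}$ and $P\supseteq\{13,24\}$ give $a=1/2$.
- $I=\{12,13\}$ and $P\supseteq\{14,25,36\}$ give $a_\star=a$.
- $I=\{12,13\}$ and $P\supseteq\{14,23\}$ then give $a_\triangle=0$.

Let $g_c:=y_{c,13}-y_{c,23}$ and consider the seminorms $\|g\|_c:=L(y_{c,12}\,g^2)^{1/2}$. We have
$$\sum_c\|g_c\|_c^2=2a-2a_\triangle=1,\qquad\sum_{c,c'}\|g_{c'}\|_c^2=2-2a=1.$$
So $\|g_{c'}\|_c=0$ for $c'\ne c$. Lemma 2.2 (a) also gives $\|\sum_{c'}g_{c'}\|_c=0$. Hence $\|g_c\|_c=0$ for all $c$, a contradiction.

(b) Now $L$ is nonnegative on monomials, so $a,a_\triangle,a_\star\in[0,1]$. For $h=12$, the matrix $(p_{huv})_{u,v}$ is positive semidefinite. Evaluating it at the vector with entries $1,-1,-1,1$ on $13,14,23,24$ gives $a_\triangle+a_\star\le a$. Next apply Cauchy–Schwarz to the indicator vectors of $\{h\}$ and of the $2(m-2)$ pairs meeting $h$ in one element. This gives
$$2(m-2)a^2\le a+a_\triangle+(m-3)a_\star,$$
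so $a_\star\ge2a^2-O(1/m)$. The colorings of $\{12,13,23\}$ with three distinct colors have total weight $1-3a+2a_\triangle$. Therefore
$$0\le1-3a+2a_\triangle\le1-a-2a_\star\le1-a-4a^2+O(1/m),$$
and $a\le(\sqrt{17}-1)/8+o(1)$. Finally, Lemma 2.2 (b) gives
$$t\ge\frac{\binom m2}{1+2(m-2)a}\ge\Big(\frac{1+\sqrt{17}}8-o(1)\Big)m .\qquad\square$$

## 4. A Barrier at Twice the Fractional Chromatic Number

**Theorem 4.1.** *Let $G$ be a graph, $s\ge1$ and $0<\delta\le1$. Set $M:=\min(s,\alpha(G))$ and $\Lambda:=\lceil\log_2(2M)\rceil$. Then*
$$\Psi_{\ell^{(s)}}(G)\le(2+\delta)\chi^*(G)+\frac{4300\,s\Lambda^2}{\delta^2}.$$

We will apply Lemma 2.3 to a true random partition $\pi$ of $V$. Then (2.2) holds automatically. For $T\subseteq V$ and $f\in\mathbb R^V$, call a block *free* if it misses $T$, and put
$$X:=\sum_{B\text{ free}}f(B),\qquad Q:=\sum_{B\text{ free}}f(B)^2.\tag{4.1}$$
Condition (2.3) becomes $\mathbb E_\sigma X^2\le(t-b)\,\mathbb E_\sigma Q$. This would follow from Cauchy–Schwarz if there were at most $t-b$ free blocks. We need it on average, although $\pi$ may have far more blocks.

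Throughout this section, $k:=\chi^*(G)$ and
$$\varepsilon:=\delta/8,\qquad k':=(1+\varepsilon)(k+8s\Lambda/\varepsilon).$$

### 4.1. The random partition

Let $\nu_j$ be the measure obtained from $\nu$ by keeping each element of a set independently with probability $2^{-j}$. Put
$$\nu':=\nu+\sum_{j=1}^{\Lambda}\frac{\varepsilon2^j}{\Lambda}\,\nu_j .$$
Draw $S_1,S_2,\dots$ independently from the normalization of $\nu'$. The *cells* $C_i:=S_i\setminus(S_1\cup\dots\cup S_{i-1})$ are stable and disjoint, and they cover $V$ almost surely.

Independently of the cells, give the nodes independent labels $\omega(v)\in\{0,1,\dots,2M\}$. Label $j\ge1$ has probability $q_j:=\varepsilon/(2\Lambda j)$. Since $\sum_{j=1}^{2M}1/j\le2\Lambda$, label 0 has probability $q_0\ge1-\varepsilon$. The blocks of $\pi$ are the nonempty sets $C_i\cap\omega^{-1}(j)$.

The two perturbations address two effects of conditioning on $T$. First, sets meeting $T$ may be prevented from occurring for a long time, but their thinned copies can still occur. Second, a cell meeting $T$ would contribute nothing to $Q$, but the labels break free blocks off it. The following lemma deals with the first effect.

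**Lemma 4.2.** *Let $R\subseteq V$ with $|R|\le s$, and let $f\in\mathbb R^V$ vanish on $R$. Then*
$$f(V)\int_{S\cap R=\emptyset}f(S)\,d\nu'\le k'\int_{S\cap R=\emptyset}f(S)^2\,d\nu'.$$

*Proof.* For a stable set $S$ put $m=m(S):=|S\cap R|\le M$. Let $S'$ be obtained by keeping each element of $S$ with probability $q$. The event $S'\cap R=\emptyset$ has probability $(1-q)^m$ and is independent of $f(S')$. Moreover, $\mathbb Ef(S')=qf(S)$ and $\mathbb Ef(S')^2\ge q^2f(S)^2$. Hence the integral on the left equals $\int a_{m(S)}f(S)\,d\nu$, and the one on the right is at least $\int b_{m(S)}f(S)^2d\nu$, where
$$a_m:=\mathbf 1_{m=0}+\frac\varepsilon\Lambda\sum_{j=1}^\Lambda(1-2^{-j})^m,\qquad b_m:=\mathbf 1_{m=0}+\frac\varepsilon\Lambda\sum_{j=1}^\Lambda2^{-j}(1-2^{-j})^m.$$
Clearly $0\le a_m\le1+\varepsilon$ and $b_0\ge1$. For $1\le m\le M$, the term with $2m\le2^j<4m$ shows that $b_m\ge\varepsilon/(8\Lambda m)$. Since $\int m(S)\,d\nu=|R|$, we obtain
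$$\int\frac{d\nu}{b_{m(S)}}\le k+\frac{8s\Lambda}\varepsilon .$$
As $f(V)=\int f(S)\,d\nu$, the left side of the lemma is at most
$$(1+\varepsilon)\Big(\int|f(S)|\,d\nu\Big)^2\le(1+\varepsilon)\int\frac{d\nu}{b_{m(S)}}\int b_{m(S)}f(S)^2d\nu ,$$
and the claim follows. □

### 4.2. The conditional inequality

**Proposition 4.3.** *Let $1\le|T|\le s$, let $\sigma$ be a partition of $T$, and let $f\in\mathbb R^V$. The quantities in (4.1) satisfy*
$$\mathbb E_\sigma X^2\le K\,\mathbb E_\sigma Q,\qquad\text{where }K:=\frac{2k'}{(1-\varepsilon)^2}+\frac{64s\Lambda^2}{\varepsilon^2}.$$

*Proof.* Neither $X$ nor $Q$ depends on the values of $f$ on $T$, so assume that these are zero. Let $N_1<\dots<N_d$ be the indices of the cells meeting $T$, and set $T_e:=C_{N_e}\cap T$. The ordered partition $(T_1,\dots,T_d)$ and the labels on $T$ determine the restriction of $\pi$ to $T$. It therefore suffices to prove the inequality conditionally on any value of these data having positive probability. From now on, $\mathbb E$ and $\|Y\|:=(\mathbb EY^2)^{1/2}$ refer to this conditional law.

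Put $N_0:=0$, $N_{d+1}:=\infty$, $R_e:=T_e\cup\dots\cup T_d$ and $R_{d+1}:=\emptyset$. *Phase $e$* consists of the indices $N_{e-1}<i<N_e$. Note that $N_e$ is the first index after $N_{e-1}$ whose set meets $R_e$.

In an i.i.d. sequence, the segment before the first set meeting a given nonempty $R$, that set itself, and the rest of the sequence are independent. Our conditioning only prescribes the intersections $S_{N_e}\cap R_e=T_e$. Consequently, given everything before it, phase $e$ is distributed as an unconditioned i.i.d. sequence stopped just before its first set meeting $R_e$. The labels outside $T$ keep their law and remain independent of the cells.

*Step 1: The cells missing $T$.* Let $U_i:=V\setminus(S_1\cup\dots\cup S_i)$ and $F_i:=f(U_i)$, with $F_\infty:=0$. Put
$$Q_e:=\mathbb E\sum_{i\text{ in phase }e}f(C_i)^2,\qquad Q^\circ:=\sum_{e=1}^{d+1}Q_e .$$
Since $F_i=F_{i-1}-f(C_i)$, we have $F_{i-1}^2-F_i^2\le2F_{i-1}f(C_i)$. Suppose that phase $e$ has not stopped before step $i$, and condition on the past. Lemma 4.2, applied to $R_e$ and to the vector $f\mathbf 1_{U_{i-1}}$, shows that
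$$\mathbf 1_{S_i\cap R_e=\emptyset}\,\big(F_{i-1}^2-F_i^2-2k'f(C_i)^2\big)$$
has nonpositive conditional expectation. We sum over the phase. This is legitimate because the terms are bounded and at most $n$ of them are nonzero. The result is
$$\|F_{N_{e-1}}\|^2\le\|F_{N_e-1}\|^2+2k'Q_e,\tag{4.2}$$
where the first term on the right is zero for $e=d+1$. For $e\le d$ we also have
$$\|F_{N_e-1}\|\le\|F_{N_e}\|+\|f(C_{N_e})\|.\tag{4.3}$$
Nonnegative numbers satisfy $\sqrt{(x+y)^2+z}\le\sqrt{x^2+z}+y$. Backward induction on $e$, using (4.2) and (4.3), now gives
$$|f(V)|=\|F_0\|\le\sqrt{2k'Q^\circ}+\sum_{e=1}^d\|f(C_{N_e})\|.\tag{4.4}$$

*Step 2: An upper bound for $X$.* For a fixed set $C$ and a set $A$ of labels of total probability $q_A$, averaging over the labels gives
$$\mathbb E\,f(C\cap\omega^{-1}(A))^2=q_A^2f(C)^2+q_A(1-q_A)\sum_{v\in C}f_v^2.\tag{4.5}$$
The conditioning does not affect this formula, because $f$ vanishes on $T$. Define
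$$D_e:=\Big(\mathbb E\Big[f(C_{N_e})^2+\sum_{v\in C_{N_e}}f_v^2\Big]\Big)^{1/2},\qquad Z_e:=f\big(C_{N_e}\cap\omega^{-1}(\omega(T_e))\big).$$
Then $X=f(V)-\sum_eZ_e$, and $\|Z_e\|\le D_e$ by (4.5). Together with (4.4) this yields
$$\|X\|\le\sqrt{2k'Q^\circ}+2\sum_{e=1}^dD_e.\tag{4.6}$$

*Step 3: A lower bound for $Q$.* In a cell missing $T$, the block with label 0 is free. By (4.5), these blocks contribute at least $(1-\varepsilon)^2Q^\circ$ to $\mathbb EQ$.

Now consider $C_{N_e}$. The set $T_e$ is stable, so $m_e:=|T_e|\le M$. At least $m_e$ of the labels $1,\dots,2m_e$ do not occur on $T_e$, and the corresponding blocks of $C_{N_e}$ are free. Each such label $j$ satisfies
$$q_j(1-q_j)\ge q_j^2\ge\frac{\varepsilon^2}{16\Lambda^2m_e^2}.$$
Using (4.5) again, we conclude that
$$\mathbb EQ\ge(1-\varepsilon)^2Q^\circ+\sum_{e=1}^d\frac{\varepsilon^2}{16\Lambda^2m_e}D_e^2.\tag{4.7}$$
Since $\sum_em_e\le s$, Cauchy–Schwarz applied to (4.6) and (4.7) gives $\|X\|^2\le K\,\mathbb EQ$. □

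*Proof of Theorem 4.1.* By Proposition 4.3, the restrictions of $\pi$ satisfy the hypotheses of Lemma 2.3 with $t=\lceil K\rceil+s$. For $0\le\varepsilon\le1/8$ we have $2(1+\varepsilon)/(1-\varepsilon)^2\le2+8\varepsilon\le3$. (The left side is convex, so it suffices to check the endpoints.) Therefore
$$t\le(2+\delta)k+\frac{192s\Lambda}\delta+\frac{4096s\Lambda^2}{\delta^2}+s+1\le(2+\delta)k+\frac{4300s\Lambda^2}{\delta^2}.\qquad\square$$

## 5. Sharpness and Comparison with Lasserre's Hierarchy

Let $H$ be a graph on $h$ nodes. Denote by $H^{\vee N}$ the join of $N$ copies of $H$, in which all nodes from different copies are adjacent. Then
$$\alpha(H^{\vee N})=\alpha(H),\qquad\chi^*(H^{\vee N})=N\chi^*(H),\qquad\chi(H^{\vee N})=N\chi(H).$$
Let $\gamma(H)$ be the maximum of $\sum_B(|B|/h)^2$ over the partitions of $V(H)$ into stable sets.

**Lemma 5.1.** *The graph $G=H^{\vee N}$ satisfies:*

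(a) $\Psi_{\ell^{(h)}}(G)\ge N/\gamma(H)$,

(b) $\Psi_{las^{(h+1)}}(G)=\chi(G)$.

*Proof.* (a) Take a $t$-solution of order $h$. We have $p_{uv}=0$ for $u,v$ in different copies. By Lemma 2.2 (c), the sum of the $p_{uv}$ within one copy is at most $\gamma(H)h^2$. Lemma 2.2 (b) then gives $(Nh)^2/t\le N\gamma(H)h^2$.

(b) Let $L$ be feasible for $las^{(h+1)}(G_t)$ with value $n$. Let $u_{ci}:=1-\prod_v(1-y_{cv})$, the product being over the $i$-th copy. This polynomial is idempotent, and for $i\ne i'$ the product $u_{ci}u_{ci'}$ is a combination of nonstable monomials. Hence
$$L\Big(1-\sum_iu_{ci}\Big)=L\Big(\big(1-\sum_iu_{ci}\big)^2\Big)\ge0 .$$
By Lemma 2.2 (c), $\sum_cL(u_{ci})$ is the expected number of colors in a random proper coloring of $H$, so it is at least $\chi(H)$. Summing over $c$ and $i$ gives $t\ge N\chi(H)$. □

### 5.1. The constant 2

Let $c_s$ be the upper limit of $\Psi_{\ell^{(s)}}(G)/\chi^*(G)$ over all graphs, as $\chi^*(G)\to\infty$. The sequence $c_s$ is nondecreasing.

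**Theorem 5.2.** *We have $c_1=1$, $c_2\ge(1+\sqrt{17})/4$ and $\lim_{s\to\infty}c_s=2$.*

*Proof.* The first two claims follow from Section 3, and $c_s\le2$ follows from Theorem 4.1. By Lemma 5.1 (a), $c_h\ge1/(\gamma(H)\chi^*(H))$ for every graph $H$ on $h$ nodes. We estimate this quantity for $H=K(m,j)$, with $j\ge2$ fixed and $m\to\infty$.

Consider a partition of $V(H)$ into stable sets, that is, into intersecting families. Suppose that the members of a block have no common element. Fix a member $A$ and, for each $x\in A$, a member $A_x$ avoiding $x$. Every member contains some $x\in A$ and some element of $A_x$. So the block has at most $j^2\binom{m-2}{j-2}=O(h/m^2)$ members. All such blocks together contribute $O(1/m^2)$ to $\sum_B(|B|/h)^2$.

Each remaining block has a common element. Any $i\le m$ of these blocks therefore cover at most
$$\binom mj-\binom{m-i}j=\sum_{r=1}^i\binom{m-r}{j-1}$$
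nodes. Their sizes are thus weakly majorized by the numbers $\binom{m-r}{j-1}$, $1\le r\le m$, and
$$\gamma(H)\le\binom mj^{-2}\sum_{r=1}^m\binom{m-r}{j-1}^2+O(m^{-2})=\frac{j^2+o(1)}{(2j-1)m}.$$
As $\chi^*(H)=m/j$, we get $\lim_sc_s\ge2-1/j$ for every $j$. □

### 5.2. A separation between the hierarchies

**Theorem 5.3.** *For every $C\ge1$ there exist $r\in\mathbb N$, $\eta>0$ and graphs $G$ with arbitrarily many nodes $n$ such that*
$$\Psi_{las^{(r)}}(G)=\chi(G)\ge C\,\Psi_{\ell^{(s)}}(G)\qquad\text{for all }1\le s\le\eta n .$$

*Proof.* Take $H=K(3j,j)$ with $j+2\ge10C$, and let $G=H^{\vee N}$. Then $n=Nh$, $\chi^*(G)=3N$ and $\chi(G)\ge10CN$. Lemma 5.1 (b) gives the equality with $r=h+1$.

Set $\Lambda_0:=\lceil\log_2(2h)\rceil$ and $\eta:=1/(4300h\Lambda_0^2)$. Since $\alpha(G)\le h$, Theorem 4.1 with $\delta=1$ gives, for $s\le\eta n$,
$$\Psi_{\ell^{(s)}}(G)\le9N+4300s\Lambda_0^2\le10N .\qquad\square$$

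The same gap holds after $\lfloor\eta n\rfloor$ rounds of $N_+$ applied to the theta body of $G_t$, since that relaxation is weaker.

These graphs also show that the term linear in $s$ in Theorem 4.1 cannot be replaced by $o(s)$, even for bounded stability number. Indeed, $n$ is a constant multiple of $\chi^*(G)$, while $\Psi_{\ell^{(n)}}(G)=\chi(G)\ge\frac{10}3\chi^*(G)$ by Lemma 2.2 (c). We do not know whether the factor $\Lambda^2$ can be removed, nor the exact asymptotic constant for $\Psi_{\ell_{\ge0}}$.
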